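\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\wnego}{\mathsf{wnego}}
\newcommand{\bsigma}{\bar{\sigma}}
\newcommand{\btau}{\bar{\tau}}
\newcommand{\bx}{\bar{x}}
\newcommand{\by}{\bar{y}}
\newcommand{\bz}{\bar{z}}
\newcommand{\out}[1]{\langle #1 \rangle}
\newcommand{\aft}{{\upharpoonright}}

\title{Weak SPEs in Mean-Payoff Games, without Negotiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

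\maketitle

\begin{abstract}
A weak subgame-perfect equilibrium (weak SPE) is a strategy profile in which, after any history, no player gains by changing finitely many decisions.
Brice recently proved that, in finite turn-based mean-payoff games with pure strategies, it is $\NP$-complete to decide whether some weak SPE has its payoff vector between two given thresholds.
His proof characterises weak SPEs by the fixed points of the weak negotiation function, and then bounds the bit-size of the least fixed point.

We give a short proof of the same theorem that needs neither step.
The certificate contains no numerical value: it consists of one path and one strongly connected subgraph for each edge of the game, plus one such pair for the outcome.
It is checked by solving a single linear program.
The only results taken for granted are the hardness of SAT and the tractability of linear programming.

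We also recover Brice's characterisation, and give a short proof of the known fact that every finite prefix-independent game has a weak SPE.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Weak SPEs.}
In a subgame-perfect equilibrium (SPE), no player has a profitable deviation after any history.
Weak SPEs, introduced by Brihaye, Bruy\`ere, Meunier, and Raskin~\cite{BBMR}, ask this only of deviations that change finitely many decisions.
They exist in every prefix-independent game on a finite graph~\cite{BLPR}.
The natural algorithmic question is therefore the \emph{constrained existence problem}: is there a weak SPE whose payoff vector lies between two given thresholds?

\paragraph{Mean-payoff games.}
For parity objectives, that problem is $\NP$-complete, and a small family of lassos serves as a certificate~\cite{BBGR}.
With mean-payoff objectives, there can be a continuum of payoff vectors, and lassos do not realise all of them.
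Brice~\cite[Theorem~5.4]{Brice} showed that the problem is nevertheless $\NP$-complete.

His proof, the only one we know of, follows the method developed for SPEs in~\cite{Icalp}.
Weak SPE outcomes are described by the fixed points of an operator on vertex labellings, the \emph{weak negotiation function}.
To apply that description to mean-payoff games, he imports from the theory of SPEs the fact that they have \emph{steady negotiation}.
The algorithm then guesses the least fixed point, which must therefore be shown to have polynomial bit-size.
This is the main difficulty.
It is resolved using the existence of weak SPEs, bounds on the inequalities that describe sets of payoffs, and a product and a diagonal construction on unions of polyhedra.

\paragraph{A certificate without numbers.}
That difficulty disappears if no number is guessed.
An equilibrium can be specified by its outcome and by one punishing play for each edge.
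Once we know \emph{where} each of those plays goes, all the conditions on their payoffs are linear, including those that compare two different plays.
We therefore guess only where the plays go, and let one linear program find all the payoffs together.

The ingredients are classical.
The use of finitely many punishing plays goes back to Abreu~\cite{Abreu}, and was applied to weak SPEs in~\cite{BBGR}.
The linear description of the payoff of a single play is due to Ummels and Wojtczak~\cite{UW}.
Our contribution is to show that combining them proves the theorem directly.

\paragraph{Contributions and structure.}
Section~\ref{sec:background} fixes the setting: finite turn-based games and pure strategies.
Section~\ref{sec:self} restates the definition of weak SPEs, in prefix-linear games, as a property of sets of plays (Lemma~\ref{lm:self}).
Section~\ref{sec:algos} proves that the constrained existence problem is $\NP$-complete in mean-payoff games (Theorem~\ref{thm:main}).
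Lemma~\ref{lm:self} and Section~\ref{sec:algos} make up the whole proof, hardness included.

The two other results of~\cite{Brice} are not needed for that proof, but Lemma~\ref{lm:self} also gives quick access to them.
The fixed point characterisation is Corollary~\ref{cor:wnego}.
The existence of weak SPEs is proved in Section~\ref{sec:existence}, for all finite prefix-independent games.

\section{Background}\label{sec:background}

We work in the model of~\cite{Brice}.

\subsection{Games and strategies}

\begin{definition}[Game]
A \emph{game} $\GG = (\Pi, V, (V_i)_{i \in \Pi}, E, \mu)$ consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ without dead ends, a partition of $V$ into (possibly empty) sets $V_i$, and a payoff function $\mu$ from infinite paths to $\RR^\Pi$.
Player $i$ \emph{controls} the vertices of $V_i$.
We write $\GG_{\aft v_0}$ when an initial vertex $v_0$ is fixed.
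\end{definition}

An edge from $v$ to $w$ is written $vw$.
Infinite paths are called \emph{plays}, and finite ones \emph{histories}.
A history is \emph{simple} if it repeats no vertex.
Vectors are compared coordinatewise.

A \emph{strategy profile} $\bsigma$ in $\GG_{\aft v_0}$ assigns to each history $hv$ from $v_0$ a successor $\bsigma(hv)$ of $v$.
We denote by $\out{\bsigma_{\aft hv}}$ the play from $v$ that the players produce by following $\bsigma$ after $hv$; the full play is then $h\out{\bsigma_{\aft hv}}$.
The \emph{outcome} of $\bsigma$ is $\out{\bsigma} = \out{\bsigma_{\aft v_0}}$.

\subsection{Equilibria}

A \emph{finite deviation} of player $i$ from $\bsigma$ is a profile that differs from $\bsigma$ only on finitely many histories, all of which end in $V_i$.

\begin{definition}[Weak SPE]
The profile $\bsigma$ is a \emph{weak SPE} if $\mu_i(h\out{\btau_{\aft hv}}) \leq \mu_i(h\out{\bsigma_{\aft hv}})$ for every history $hv$ from $v_0$, every player $i$, and every finite deviation $\btau$ of player $i$ from $\bsigma$.
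\end{definition}

\subsection{Mean-payoff games}

\begin{definition}[Mean-payoff game]
In a \emph{mean-payoff game}, each player $i$ has a reward function $r_i : E \to \QQ$, and receives from the play $\pi = \pi_0\pi_1\dots$ the payoff
\[
\mu_i(\pi) = \liminf_{n \to \infty} \frac{1}{n} \sum_{k=0}^{n-1} r_i(\pi_k\pi_{k+1}).
\]
\end{definition}

Those games have bounded payoffs, and are \emph{prefix-independent}: every play $h\pi$ satisfies $\mu(h\pi) = \mu(\pi)$.
Prefix-independent games are in turn \emph{prefix-linear}: for all plays $h\pi$ and $h\pi'$ and every player $i$, the inequalities $\mu_i(\pi) \leq \mu_i(\pi')$ and $\mu_i(h\pi) \leq \mu_i(h\pi')$ are equivalent.

\subsection{The constrained existence problem}

\begin{definition}[Constrained existence problem]
An instance is a mean-payoff game $\GG_{\aft v_0}$ with two vectors $\bx, \by \in \QQ^\Pi$, all numbers being written in binary.
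It is \emph{positive} if some weak SPE $\bsigma$ in $\GG_{\aft v_0}$ satisfies $\bx \leq \mu(\out{\bsigma}) \leq \by$.
\end{definition}

\section{Self-generating sets}\label{sec:self}

\subsection{A characterisation of weak SPEs}

We first replace strategy profiles by sets of plays that contain a punishment for every deviation.

\begin{definition}[Self-generating set]\label{def:self}
A set $P$ of plays is \emph{self-generating} if for every suffix $v\xi$ of a play of $P$, with $v \in V_i$, and for every edge $vw$, there is a play $\chi \in P$ from $w$ such that $\mu_i(v\chi) \leq \mu_i(v\xi)$.
\end{definition}

Here and below, a play counts as a suffix of itself.

\begin{lemma}\label{lm:self}
In a prefix-linear game $\GG_{\aft v_0}$, a play $\pi$ from $v_0$ is a weak SPE outcome if and only if it belongs to a self-generating set.
\end{lemma}

\begin{proof}
Let $\bsigma$ be a weak SPE with outcome $\pi$, and let $P$ be the set of all plays $\out{\bsigma_{\aft hv}}$.
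It contains $\pi$, and is closed under taking suffixes.
Given $v\xi = \out{\bsigma_{\aft hv}}$ with $v \in V_i$, and an edge $vw$, take $\chi = \out{\bsigma_{\aft hvw}}$.
Moving to $w$ after $hv$ is a finite deviation of player $i$, so $\mu_i(hv\chi) \leq \mu_i(hv\xi)$.
Prefix-linearity gives $\mu_i(v\chi) \leq \mu_i(v\xi)$.

Conversely, let $P$ be a self-generating set containing $\pi$.
We attach to each history $hv$ from $v_0$ a \emph{plan} $hv\xi$, where $v\xi$ is a suffix of a play of $P$.
The plan of $v_0$ is $\pi$.
If the plan of $hv$ is $hv\xi$, then $hvw$ keeps that plan when $w$ is the first vertex of $\xi$.
Otherwise, it receives the plan $hv\chi$, with $\chi$ given by Definition~\ref{def:self}.
Let $\bsigma$ be the profile that always follows the current plan.
Then the plan of $hv$ is $h\out{\bsigma_{\aft hv}}$, and the outcome is $\pi$.

Suppose that player $i$ uses a finite deviation after some history.
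From then on, the plan changes finitely often, and only at moves of player $i$.
By prefix-linearity, no change increases player $i$'s payoff in the plan.
The last plan is the play actually produced, so the deviation is not profitable.
\end{proof}

\subsection{Link with the weak negotiation function}\label{ssec:wnego}

This subsection is not used in the proof of Theorem~\ref{thm:main}.
We recall some definitions from~\cite{Brice}.
A \emph{requirement} is a map $\lambda : V \to \RR \cup \{\pm\infty\}$.
A play is \emph{$\lambda$-consistent} if each of its suffixes $v\xi$, with $v \in V_i$, satisfies $\mu_i(v\xi) \geq \lambda(v)$.
The \emph{weak negotiation function} is the monotone operator defined, for $v \in V_i$, by
\[
\wnego(\lambda)(v) = \max_{vw \in E} \, \inf \{ \mu_i(v\chi) \mid \chi \text{ is a $\lambda$-consistent play from } w \},
\]
where $\inf \emptyset = +\infty$.
The game has \emph{steady weak negotiation} if, for every $\lambda$ and every edge $vw$, the set between braces is empty or has an element that is at most $\wnego(\lambda)(v)$.

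\begin{corollary}[{\cite[Theorem~4.8]{Brice}}]\label{cor:wnego}
In a prefix-linear game, every weak SPE outcome is consistent with some fixed point of $\wnego$.
If the game also has steady weak negotiation, every play consistent with a fixed point is a weak SPE outcome.
\end{corollary}

\begin{proof}
We use Lemma~\ref{lm:self} in both directions.
Given a self-generating set $P$, put $\lambda(v) = \max_{vw \in E} \inf\{\mu_i(v\chi) \mid \chi \in P \text{ starts at } w\}$ for $v \in V_i$.
The plays of $P$ are $\lambda$-consistent, hence $\wnego(\lambda) \leq \lambda$.
Thus $\wnego$ is a monotone map from the complete lattice of requirements below $\lambda$ to itself.
By the Knaster--Tarski theorem, it has a fixed point there, and the plays of $P$ are consistent with it.

Conversely, let $\lambda$ be a fixed point, and let $v\xi$ be a suffix of a $\lambda$-consistent play, with $v \in V_i$.
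Then $\wnego(\lambda)(v) \leq \mu_i(v\xi) < +\infty$.
Each successor of $v$ therefore starts a $\lambda$-consistent play $\chi$, which by steadiness can be chosen with $\mu_i(v\chi) \leq \mu_i(v\xi)$.
So the $\lambda$-consistent plays form a self-generating set.
\end{proof}

\subsection{History of the ideas}

\paragraph{Self-generation.}
We borrow that term from the work of Abreu, Pearce, and Stacchetti on discounted repeated games~\cite{APS}.
Lemma~\ref{lm:self} is a form of the folk theorem for weak SPEs of Brihaye, Bruy\`ere, Meunier, and Raskin~\cite{BBMR}.
The construction of the profile is the usual one, found there and in~\cite{Brice}.

\paragraph{Finitely many punishments.}
Abreu~\cite{Abreu} showed that, in discounted repeated games, one worst punishment per player suffices, and he obtained those punishments by a limit argument.
For weak SPEs with Boolean objectives, the \emph{symbolic witnesses} of Brihaye, Bruy\`ere, Goeminne, and Raskin~\cite{BBGR} contain one lasso for each player and vertex.
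Brice's certificate~\cite{Brice} contains one play for each edge, checked separately against the guessed requirement.
The next section keeps that shape and uses a limit argument like Abreu's, but treats the payoffs of all the plays as the unknowns of one system.

\section{Algorithms}\label{sec:algos}

In Sections~\ref{ssec:feasible} and~\ref{ssec:certificates}, we fix an instance $(\GG_{\aft v_0}, \bx, \by)$.
We assume that every vertex is reachable from $v_0$, since the other ones can be deleted.

\subsection{Feasible payoffs}\label{ssec:feasible}

Let $S \subseteq E$ be a nonempty set of edges that is \emph{strongly connected}, meaning that it forms a strongly connected graph on its endpoints.
A \emph{flow} on $S$ is a map $f : S \to [0,1]$ of total weight $1$ such that, at each vertex, the incoming weight equals the outgoing weight.
We write $r_i \cdot f = \sum_{e \in S} r_i(e) f(e)$.

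Let $Z(S)$ be the set of vectors $\bz \in \RR^\Pi$ for which there are flows $(f^j)_{j \in \Pi}$ on $S$ with
\begin{equation}\label{eq:flows}
r_j \cdot f^j = z_j \quad \text{and} \quad r_i \cdot f^j \geq z_i \qquad \text{for all } i, j \in \Pi.
\end{equation}
All these conditions are linear in $\bz$ and the flows, and their solution set is closed and bounded.
Its projection $Z(S)$ is therefore compact.

The next lemma is known~\cite{UW} (see also~\cite{CDEHR}).
We prove it to keep the argument self-contained.

\begin{lemma}\label{lm:flows}
For each vertex $s$ of $S$, the set $Z(S)$ is exactly the set of payoff vectors of the plays from $s$ that use only edges of $S$.
\end{lemma}

\begin{proof}
Take such a play, with payoff vector $\bz$, and let $f_n(e)$ be the frequency of $e$ among its first $n$ edges, so that $z_i = \liminf_n r_i \cdot f_n$.
At each vertex, the incoming and outgoing weights of $f_n$ differ by at most $1/n$.
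Every limit point $f$ of $(f_n)_n$ is thus a flow, and satisfies $r_i \cdot f \geq z_i$ for all $i$.
We obtain~\eqref{eq:flows} by taking for $f^j$ a limit point of a subsequence along which $r_j \cdot f_n$ tends to $z_j$.

Conversely, let $\bz$ and $(f^j)_j$ satisfy~\eqref{eq:flows}.
Subtracting $z_i$ from all the rewards of each player $i$, we may assume $\bz = 0$; the argument does not need rational rewards.
Write $f^j = \sum_c \alpha^j_c \mathbf{1}_c$, where $c$ ranges over the simple cycles of $S$ and $\alpha^j_c \geq 0$.
(To do so, repeatedly pick a cycle in the support and subtract as much of it as possible.)
Fix a closed walk from $s$ in $S$ that visits all the vertices of $S$, and insert into it $\lfloor n\alpha^j_c \rfloor$ turns around each cycle $c$.
The resulting closed walk $W(j,n)$ takes each edge $e$ a number of times equal to $nf^j(e) + O(1)$.
Its length is therefore $n + O(1)$.
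By~\eqref{eq:flows}, there is a constant $K$ such that the total reward along $W(j,n)$ is at least $-K$ for every player, and at most $K$ for player $j$.

Choose players $j_1, j_2, \dots$ so that, for each player $i$, there are infinitely many $m$ with $j_{m+1} = \dots = j_{m^2} = i$.
Let $\pi$ be the concatenation $W(j_1,1)\,W(j_2,2)\cdots$, and fix a player $i$.
\begin{itemize}
\item A prefix ending in the $n$-th walk has length $n^2/2 + O(n)$.
It gives player $i$ a total reward of at least $-O(n)$, since each completed walk gives at least $-K$ and the last one has $O(n)$ edges.
Hence $\mu_i(\pi) \geq 0$.

\item For $m$ as above, the first $m^2$ walks have total length $m^4/2 + O(m^2)$.
They give player $i$ at most $O(m^2)$, since the first $m$ have $O(m^2)$ edges in total and each of the others gives at most $K$.
Hence $\mu_i(\pi) \leq 0$. \qedhere
\end{itemize}
\end{proof}

\subsection{Certificates}\label{ssec:certificates}

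A \emph{frame} from $w$ is a pair $(h,S)$, where $S$ is a nonempty strongly connected set of edges, and $h$ is a simple history from $w$ to a vertex of $S$.
The \emph{vertices of the frame} are those of $h$ and those of $S$.

\begin{definition}[Certificate]
Let $A = E \cup \{0\}$.
A \emph{certificate} is a family of frames $(h^a, S^a)_{a \in A}$, where the frame of index $0$ is from $v_0$, and the frame of index $vw$ is from $w$.
It is \emph{valid} if there are vectors $\bz^a \in \RR^\Pi$, for $a \in A$, such that:
\begin{enumerate}[label=(C\arabic*),leftmargin=3.5em]
\item\label{c:feasible} $\bz^a \in Z(S^a)$ for each $a$;
\item\label{c:incentive} $z^a_i \geq z^{vw}_i$ for each $a$, each player $i$, each vertex $v \in V_i$ of the frame $(h^a,S^a)$, and each edge $vw \in E$;
\item\label{c:thresholds} $\bx \leq \bz^0 \leq \by$.
\end{enumerate}
\end{definition}

The index $0$ stands for the outcome, and the index $vw$ for the play that punishes a deviation along the edge $vw$.

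\begin{lemma}\label{lm:certificate}
The instance is positive if and only if it has a valid certificate.
\end{lemma}

\begin{proof}
\emph{From a certificate to an equilibrium.}
By~\ref{c:feasible}, Lemma~\ref{lm:flows}, and prefix-independence, there is for each $a$ a play $\pi^a$ with payoff vector $\bz^a$ that follows $h^a$ and then stays in $S^a$.
If $\pi^a$ visits $v \in V_i$ and $vw$ is an edge, then $\pi^{vw}$ starts at $w$, and~\ref{c:incentive} gives $\mu_i(\pi^{vw}) \leq \mu_i(\pi^a)$.
The set $\{\pi^a \mid a \in A\}$ is thus self-generating.
By Lemma~\ref{lm:self}, the play $\pi^0$ is a weak SPE outcome, and by~\ref{c:thresholds}, it meets the thresholds.

\medskip
\emph{From an equilibrium to a certificate.}
By Lemma~\ref{lm:self}, some self-generating set $P$ contains a play $\pi$ from $v_0$ with $\bx \leq \mu(\pi) \leq \by$.
Whenever a play of $P$ visits a vertex, each successor of that vertex starts a play of $P$.
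Since all vertices are reachable from $v_0$, it follows that for every edge $vw$, with $v \in V_i$, the quantity
\[
m(vw) = \inf \{ \mu_i(\chi) \mid \chi \in P \text{ starts at } w \}
\]
is the infimum of a nonempty bounded set.
Self-generation gives:
\begin{equation}\label{eq:inf}
\mu_i(\chi) \geq m(vw) \qquad \text{for every play } \chi \in P \text{ that visits } v.
\end{equation}

Assign to each play $\chi$ a frame $(h,S)$ from its first vertex: let $S$ be the set of edges that $\chi$ takes infinitely often, and obtain $h$ by erasing the loops from a prefix of $\chi$ that reaches $S$.
Then $\chi$ visits all the vertices of its frame.
Moreover, a suffix of $\chi$ stays in $S$, so $\mu(\chi) \in Z(S)$ by Lemma~\ref{lm:flows}.

For $a = vw$ with $v \in V_i$, take a sequence of plays of $P$ from $w$ along which $\mu_i$ tends to $m(vw)$.
For $a = 0$, take the constant sequence $\pi$.
There are finitely many frames, and the sets $Z(S)$ are compact.
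After passing to a subsequence, the plays of the sequence of index $a$ therefore share one frame $(h^a,S^a)$, and their payoff vectors converge to some $\bz^a \in Z(S^a)$.
This gives~\ref{c:feasible}, and $\bz^0 = \mu(\pi)$ gives~\ref{c:thresholds}.
Finally, if $v \in V_i$ is a vertex of $(h^a,S^a)$, then all the plays of that sequence visit $v$.
Passing to the limit in~\eqref{eq:inf} yields $z^a_i \geq m(vw) = z^{vw}_i$ for every edge $vw$, which is~\ref{c:incentive}.
\end{proof}

\subsection{Conclusion}

We use two standard facts.
Satisfiability of formulas in conjunctive normal form is $\NP$-hard~\cite{Cook}.
Whether a system of linear equations and non-strict inequalities with rational coefficients has a real solution can be decided in polynomial time~\cite{Khachiyan}.

\begin{theorem}[{\cite[Theorem~5.4]{Brice}}]\label{thm:main}
Given a mean-payoff game $\GG_{\aft v_0}$ and vectors $\bx, \by \in \QQ^\Pi$, it is $\NP$-complete to decide whether some weak SPE has a payoff vector between $\bx$ and $\by$.
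\end{theorem}

\begin{proof}
\emph{Easiness.}
By Lemma~\ref{lm:certificate}, it suffices to guess a certificate and to check that it is valid.
A certificate consists of $|E|+1$ frames, which have polynomial size and can be recognised in polynomial time.
Write out~\ref{c:feasible} using~\eqref{eq:flows}, with fresh flow variables for each $a$.
Conditions~\ref{c:feasible}--\ref{c:thresholds} then form a linear system with at most $(|E|+1)^2\,|\Pi|$ unknowns and polynomially many constraints.
Up to sign, its coefficients are $0$, $1$, rewards, and thresholds.
Validity is therefore decidable in polynomial time.

\medskip
\emph{Hardness.}
We use a variant of the reductions in~\cite{Ummels,UW,LMCS}.
Take a formula in conjunctive normal form over $n \geq 1$ variables.
The vertices of the game are $v_0$, a sink $\bot$, and the $2n$ literals.
The edges are the loop $\bot\bot$ and all the pairs $uw$ with $u \neq \bot$ and $w \neq v_0$.
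Each literal is also a player, who controls the vertex of the same name.
Each clause is a player with no vertex, and one last player controls $v_0$ and $\bot$.
An edge entering the literal $\ell$ gives the reward $-1$ to the opposite literal $\neg\ell$, and the reward $1$ to each clause containing $\ell$.
All other rewards are $0$.
The lower threshold is $1/n$ for the clauses and $-1$ for the other players, and all upper thresholds are $1$.

Suppose that $\ell_1, \dots, \ell_n$ are the true literals of a satisfying assignment.
The play $\pi = v_0(\ell_1 \dots \ell_n)^\omega$ meets the thresholds.
Let $P$ consist of $\pi$ and of the plays $w\bot^\omega$, for $w \in V$.
In each of those plays, whoever controls a visited vertex gets $0$, which is their greatest possible payoff.
Since $P$ contains a play from every vertex, it is self-generating, and the instance is positive by Lemma~\ref{lm:self}.

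Conversely, let $\pi$ be a weak SPE outcome that meets the thresholds.
Call a literal \emph{frequent} if its frequency in the prefixes of $\pi$ has a positive limit superior.
Each clause has a positive payoff, and so contains a frequent literal.
If $\ell$ is frequent, then player $\neg\ell$ has a negative payoff.
In that case $\pi$ never visits $\neg\ell$, where that player could get $0$ by moving to $\bot$.
Two opposite literals are thus never both frequent, and making the frequent literals true satisfies the formula.
\end{proof}

\section{The existence of weak SPEs in prefix-independent games}\label{sec:existence}

Bruy\`ere, Le Roux, Pauly, and Raskin~\cite{BLPR} proved that finite prefix-independent games have weak SPEs.
Brice~\cite[Section~6]{Brice} gave a shorter proof for mean-payoff games, by following chains of best successors while iterating $\wnego$.
We keep his chains but, as in~\cite{BLPR}, we work with finitely many payoffs and update one vertex at a time.
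An update then never creates a cycle, and no passage to the limit is needed.

\subsection{Admissible pairs}

Let $\GG$ be a prefix-independent game, and let $R$ be the finite set of the numbers $\mu_i(c^\omega)$, where $i$ is a player and $c$ is a simple cycle.
For $\lambda : V \to R$, let $P_\lambda$ be the set of plays $\pi$ such that $\mu(\pi) \in R^\Pi$, and $\mu_i(\pi) \geq \lambda(v)$ whenever $\pi$ visits $v \in V_i$.
That set is closed under taking suffixes.

Let $b$ map each vertex to one of its successors.
The \emph{$b$-chain} from $u$ is the play $u\,b(u)\,b(b(u)) \dots$
It eventually repeats a simple cycle, so its payoff vector lies in $R^\Pi$.

\begin{definition}[Admissible pair]
The pair $(\lambda, b)$ is \emph{admissible} if:
\begin{enumerate}[label=(A\arabic*),leftmargin=3.5em]
\item\label{a:chain} every $b$-chain belongs to $P_\lambda$;
\item\label{a:back} for every vertex $u$ and every play $\chi \in P_\lambda$ from $b(u)$, we have $u\chi \in P_\lambda$.
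\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:improve}
If $(\lambda,b)$ is admissible and $P_\lambda$ is not self-generating, then there is an admissible pair $(\lambda',b')$ with $\lambda' \geq \lambda$ and $\lambda' \neq \lambda$.
\end{lemma}

\begin{proof}
By assumption, there are a vertex $v \in V_i$, a play $\pi \in P_\lambda$ from $v$, and an edge $vw$ such that
\[
t := \min \{ \mu_i(\chi) \mid \chi \in P_\lambda \text{ starts at } w \} > \mu_i(\pi) \geq \lambda(v).
\]
The minimum exists by~\ref{a:chain} and because $R$ is finite.
The $b$-chain from $w$ avoids $v$.
Indeed, otherwise we could follow it up to $v$ and continue with $\pi$; by repeated use of~\ref{a:back}, that would be a play of $P_\lambda$ from $w$ that gives player $i$ the payoff $\mu_i(\pi) < t$.

Set $\lambda'(v) = t$ and $b'(v) = w$, and let $\lambda'$ and $b'$ agree with $\lambda$ and $b$ elsewhere.
Note that $P_{\lambda'} \subseteq P_\lambda$.
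The new pair satisfies~\ref{a:back} at $v$ by the definition of $t$, and at every other vertex because the old pair did.
Moreover, every $b'$-chain has a suffix that is a $b$-chain avoiding $v$: the chain itself if it avoids $v$, and the $b$-chain from $w$ otherwise.
That suffix belongs to $P_\lambda$ and avoids $v$, so it belongs to $P_{\lambda'}$.
By~\ref{a:back} for the new pair, so does the whole chain, which proves~\ref{a:chain}.
\end{proof}

\subsection{Conclusion}

\begin{theorem}[\cite{BLPR}]\label{thm:existence}
Every finite prefix-independent game, and in particular every mean-payoff game, has a weak SPE from each vertex.
\end{theorem}

\begin{proof}
If $\lambda$ is constantly equal to $\min R$, then $(\lambda,b)$ is admissible for any $b$.
Among the finitely many admissible pairs, take one that maximises $\sum_v \lambda(v)$.
The set $P_\lambda$ is then self-generating by Lemma~\ref{lm:improve}, and contains a play from each vertex by~\ref{a:chain}.
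Lemma~\ref{lm:self} concludes.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have obtained Brice's $\NP$-completeness theorem by guessing frames and solving one linear system.
Compactness of the sets $Z(S)$ takes the place of steady negotiation, and questions of bit-size are left to linear programming.

The argument does rely on deviations being finite: the proof of Lemma~\ref{lm:self} needs a last plan.
A player who deviates infinitely often can assemble a new play from pieces of punishments, and Condition~\ref{c:incentive} says nothing about the payoff of that play.
Our proof therefore does not replace the negotiation function in the study of SPEs~\cite{Icalp,LMCS}.

\begin{thebibliography}{99}

\bibitem{Abreu}
D.~Abreu.
On the theory of infinitely repeated games with discounting.
\emph{Econometrica}, 56(2):383--396, 1988.

\bibitem{APS}
D.~Abreu, D.~Pearce, and E.~Stacchetti.
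Toward a theory of discounted repeated games with imperfect monitoring.
\emph{Econometrica}, 58(5):1041--1063, 1990.

\bibitem{Brice}
L.~Brice.
The weak negotiation function.
arXiv:2611.34442, 2026.

\bibitem{Icalp}
L.~Brice, J.-F.~Raskin, and M.~van den Bogaard.
The complexity of SPEs in mean-payoff games.
In \emph{ICALP 2022}, LIPIcs 229, 116:1--116:20.
arXiv:2202.08499.

\bibitem{LMCS}
L.~Brice, M.~van den Bogaard, and J.-F.~Raskin.
Subgame-perfect equilibria in mean-payoff games (journal version).
\emph{Logical Methods in Computer Science}, 2023.
arXiv:2203.08546.

\bibitem{BBGR}
T.~Brihaye, V.~Bruy\`ere, A.~Goeminne, and J.-F.~Raskin.
Constrained existence problem for weak subgame perfect equilibria with $\omega$-regular Boolean objectives (full version).
arXiv:1806.05544, 2018.

\bibitem{BBMR}
T.~Brihaye, V.~Bruy\`ere, N.~Meunier, and J.-F.~Raskin.
Weak subgame perfect equilibria and their application to quantitative reachability.
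In \emph{CSL 2015}.
arXiv:1504.01557.

\bibitem{BLPR}
V.~Bruy\`ere, S.~Le Roux, A.~Pauly, and J.-F.~Raskin.
On the existence of weak subgame perfect equilibria.
In \emph{FoSSaCS 2017}.
Full version: arXiv:1612.01402.

\bibitem{CDEHR}
K.~Chatterjee, L.~Doyen, H.~Edelsbrunner, T.~A.~Henzinger, and P.~Rannou.
Mean-payoff automaton expressions.
In \emph{CONCUR 2010}.

\bibitem{Cook}
S.~A.~Cook.
The complexity of theorem-proving procedures.
In \emph{STOC 1971}, 151--158.

\bibitem{Khachiyan}
L.~G.~Khachiyan.
A polynomial algorithm in linear programming.
\emph{Soviet Mathematics Doklady}, 20:191--194, 1979.

\bibitem{Ummels}
M.~Ummels.
The complexity of Nash equilibria in infinite multiplayer games.
In \emph{FoSSaCS 2008}.

\bibitem{UW}
M.~Ummels and D.~Wojtczak.
The complexity of Nash equilibria in limit-average games.
In \emph{CONCUR 2011}.
Full version: arXiv:1109.6220.

\end{thebibliography}

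\end{document}
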